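# The Sharp Threshold for Superlinear Convergence of the Anchored Randomized Subspace Newton Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The anchored randomized subspace Newton method (ARS-RN) adds to a random subspace one direction computed by randomized Kaczmarz steps. Its known superlinear convergence theorem requires at least $4(n-r)\log k$ inner Hessian-vector products at iteration $k$, where $n$ is the dimension and $r$ the inner sketch size. The schedule also depends on the unknown Hessian at the solution. We determine how many products are needed. For Gaussian sketches, we give a necessary and sufficient condition on the schedule for almost sure Q-superlinear convergence. The threshold is $2\log k/\log\log k$ products, whatever the dimension and the conditioning, and no adaptive stopping rule can stay below it. We also find the threshold, including its constant, for every nondegenerate distribution of independent sketches, and show that none improves on the Gaussian one. Finally, the Gaussian criterion extends to non-isolated minimizers under a Polyak–Łojasiewicz inequality.

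## 1 Introduction

We consider

$$\min_{x\in\mathbb R^n} f(x),$$

where $f$ is $C^2$ and need not be convex. Second-order information is accessed through Hessian-vector products (HVPs).

**Prior work on randomized subspace Newton-type methods.** Newton steps restricted to random subspaces converge linearly near a nondegenerate minimizer (Gower et al., 2019; Hanzely et al., 2020), and in general no faster (Fuji et al., 2025). Anonymous (2026) introduced ARS-RN, which enlarges the subspace by an *anchor*. The anchor approximates the Newton direction and comes from $T_k$ sketch-and-project steps (Gower & Richtárik, 2015) with $r$ Gaussian rows each. Theorem 3.2 of that paper proves almost sure Q-superlinear convergence when

$$T_k\ge \frac{4\log(k+1)}{-\log(1-\lambda_R)}. \tag{1}$$

Here $\lambda_R$ is the smallest eigenvalue of an expected rank-$r$ projector determined by the Hessian at the solution.

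The inner solver has been analyzed in mean square (Strohmer & Vershynin, 2009; Rebrova & Needell, 2021; Dereziński & Rebrova, 2024) and almost surely (Chen & Powell, 2012). Superlinear outer convergence can also be enforced by a residual test (Dembo et al., 1982), which Hong et al. (2023) combine with sketching. Quasi-Newton methods obtain it by storing a dense matrix; see Kumada et al. (2026) for recent rates.

**A limitation of the existing analysis.** The expected projector has trace $r$, so $\lambda_R\le r/n$. Condition (1) therefore costs $rT_k\ge4(n-r)\log(k+1)$ HVPs, and more on ill-conditioned problems. This eventually exceeds the cost of forming the Hessian. The condition also involves an unknown quantity, and it cannot be met when $\lambda_R=0$, as happens for a singular Hessian. We therefore ask:

> *Exactly which inner budgets make ARS-RN superlinearly convergent?*

**Table 1.** Inner HVPs at outer iteration $k$. Entries marked "yes" are sharp up to a factor $1\pm\epsilon$ for every $\epsilon>0$. PL stands for Polyak–Łojasiewicz.

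| Result | Inner sketch | Minimizer | $rT_k$ | Sharp |
|---|---|---|---|---|
| Anonymous (2026) | Gaussian | nondegenerate | $\dfrac{4r\log k}{-\log(1-\lambda_R)}$ | no |
| Theorem 3.1 | Gaussian | nondegenerate | $2\log k/\log\log k$ | yes |
| Theorem 3.2 | random signs | nondegenerate | $\log_2k$ | yes |
| Theorem 3.2 | coordinates | nondegenerate | $\dfrac{r\log k}{-\log(1-r/n)}$ | yes |
| Theorem 3.4 | Gaussian | PL, possibly non-isolated | $2\log k/\log\log k$ | yes |

**Contributions of this work.** For the unmodified algorithm, we replace (1) by a condition that is both necessary and sufficient (Theorem 3.1). Sufficiency no longer requires a Lipschitz Hessian. We then treat arbitrary sketch distributions (Theorem 3.2), adaptive stopping rules (Theorem 3.3) and non-isolated minimizers (Theorem 3.4).

Almost sure convergence of the error ratio is decided by the rare inner loops that stall. To leading order, the log-probability of a stall depends only on how often a sketch is nearly orthogonal to a given vector. The average contraction $\lambda_R$ does not enter. For the converse, the main difficulty is to show that neither the warm start nor the outer subspace step can compensate for a stall.

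**Notations.** For $H\succeq0$, let $\|z\|_H^2=z^\top Hz$. For $H\succ0$, $\kappa(H)$ is the condition number and $\Pi^H_{\mathcal L}$ is the $H$-orthogonal projector onto a subspace $\mathcal L$. We write $\Pi_{\mathcal L}=\Pi^I_{\mathcal L}$. Subspaces form a compact space under the metric $\|\Pi_{\mathcal L}-\Pi_{\mathcal L'}\|$, and $\Pi^H_{\mathcal L}$ is continuous in $(H,\mathcal L)$. The first coordinate vector is $e_1$.

## 2 The Algorithm

Let $g_k=\nabla f(x_k)$, $\gamma_k=\|g_k\|$ and $H_k=\nabla^2f(x_k)$. When $H_k$ is invertible, put $y_{k,*}=H_k^{-1}g_k/\gamma_k$. ARS-RN (Anonymous, 2026) starts from $x_0$ and $y_{0,0}$, stops if $g_k=0$, and otherwise performs four stages.

**(i) Computing the anchor.** For $t=0,\dots,T_k-1$, draw $R=R_{k,t}\in\mathbb R^{r\times n}$ and set

$$y_{k,t+1}=y_{k,t}-R^\top(RH_kR^\top)^\dagger R\,(H_ky_{k,t}-g_k/\gamma_k). \tag{2}$$

The anchor is $y_k=y_{k,T_k}$. The sketches are i.i.d., with $1\le r<n$. They are Gaussian in the original method, but we allow other laws. Except in Theorem 3.3, the integers $T_k\ge1$ are prescribed in advance.

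**(ii) Forming the subspace.** Independently draw $S_k\in\mathbb R^{s\times n}$, $s\ge1$, with i.i.d. $\mathcal N(0,1/s)$ entries. The matrix $P_k$ has first row $y_k^\top/\|y_k\|$, followed by $S_k$. If $y_k=0$, a fixed unit row is used.

**(iii) Computing the direction.** Set $d_k=P_k^\top u_k$, where

$$(P_kH_kP_k^\top+\eta_kI)u_k=-P_kg_k,\qquad\eta_k\ge0. \tag{3}$$

**(iv) Line search and warm start.** Backtrack from $\alpha_k=1$ until $f(x_k+\alpha_kd_k)\le f(x_k)+\beta\alpha_kg_k^\top d_k$, where $\beta\in(0,1/2)$. Set $x_{k+1}=x_k+\alpha_kd_k$ and

$$y_{k+1,0}=\Big(1-\frac{g_k^\top H_k(x_{k+1}-x_k)}{\gamma_k^2}\Big)y_k+\frac{x_{k+1}-x_k}{\gamma_k}. \tag{4}$$

Write $q_k(d)=g_k^\top d+\frac12d^\top H_kd$. The method has two concrete versions.

- **ARS-2RN** takes $\eta_k=c_1\max\{0,-\lambda_{\min}(P_kH_kP_k^\top)\}+c_2\gamma_k^\delta$, with $c_1>1$, $c_2>0$ and $\delta\in(0,1/2]$.
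- **ARS-3RN** minimizes $q_k(P_k^\top u)+\sigma_k\|u\|^3/6$, so that $\eta_k=\sigma_k\|u_k\|/2$. The coefficient $\sigma_k$ lies in a fixed compact subset of $(0,\infty)$ and is chosen before $S_k$.

We assume the following throughout. Both versions satisfy it (Appendix B).

**Condition 2.1.** If $x_k$ converges to a minimizer with positive definite Hessian, then $\eta_k\to0$.

**HVP-based computational cost.** Iteration $k$ uses $rT_k$ products in stage (i) and $s+1$ in stage (iii).

## 3 Theoretical Convergence Analysis

### 3.1 Global iteration complexity

The $O(\varepsilon^{-2})$ bound of Anonymous (2026, Theorem 3.1) uses the anchor only as a unit row of $P_k$. Under its own hypotheses, it remains valid for all the schedules, inner sketches and initializations considered here. Our proofs do not rely on it.

### 3.2 Local convergence analysis

**Assumption 3.1.** $\nabla f(x_*)=0$ and $H_*:=\nabla^2f(x_*)\succ0$.

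Let $\mathcal C$ be the event that the run is infinite and $x_k\to x_*$. It need not have probability one. Let $\mathcal Q\subseteq\mathcal C$ be the event that, in addition,

$$\|x_{k+1}-x_*\|/\|x_k-x_*\|\to0.$$

The converse statements use one more assumption.

**Assumption 3.2.** The Hessian is Lipschitz near $x_*$, the method is ARS-2RN or ARS-3RN, and $n\ge\max\{r,s\}+2$.

For an inner sketch $R$, let $\mathcal L=\operatorname{range}(R^\top)$ and define

$$\phi(x)=\sup_{\|v\|=1}\mathbb P\big(\|\Pi_{\mathcal L}v\|^2\le x\big),\qquad \Psi(T)=-T\log\phi(1/T).$$

Neither function involves $f$. We assume $\phi(0)<1$, which excludes only laws whose rows are confined to a fixed hyperplane.

**Lemma 3.1.**

(a) *The supremum is attained, and $\phi(x)\to\phi(0)$ as $x\downarrow0$.*

(b) *$\phi(x)\ge cx^{r/2}$ on $[0,1]$ for some $c=c(n,r)>0$. For Gaussian sketches, also $\phi(x)\le(\mathrm enx/r)^{r/2}$.*

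(c) *For every $b>0$, $\log\phi(bx)/\log\phi(x)\to1$ as $x\downarrow0$.*

When $H_k\succ0$, step (2) multiplies the error $y_{k,t}-y_{k,*}$ by $I-\Pi^{H_k}_{\mathcal L}$. The next result bounds the probability that a product of such factors fails to contract.

**Proposition 3.1.** *Let $H\succ0$, $\kappa(H)\le\kappa$, $z\ne0$ and $\epsilon\in(0,1)$. Let $A$ be a product of $T$ independent factors $I-\Pi^H_{\mathcal L}$. For Gaussian sketches,*

$$\mathbb P(\|Az\|_H\ge\epsilon\|z\|_H)\le\Big(\frac{4\mathrm e^2n\kappa\log(1/\epsilon)}{rT}\Big)^{rT/2}. \tag{5}$$

*For any law and any $a\in(0,1)$, this probability is at most $\mathrm e^{-a\Psi(T)}$ for $T\ge T_0$. Here $T_0$ depends only on $a,\epsilon,\kappa$ and the law.*

The mean-square rate and Markov's inequality give only $\epsilon^{-2}(1-\lambda_R)^T$ at $H=H_*$. The superexponential decay in (5) leads to our main result.

**Theorem 3.1 (Gaussian sketches).** *Let Assumption 3.1 hold, and consider the condition*

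$$\sum_k\Big(\frac C{T_k}\Big)^{rT_k/2}<\infty\quad\text{for every }C>0. \tag{G}$$

(a) *If (G) holds, then $\mathbb P(\mathcal C\setminus\mathcal Q)=0$. If the Hessian is also Lipschitz near $x_*$, then for each $a>1$, almost surely on $\mathcal C$,*

$$\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}=O\big(\epsilon_k+\sqrt{\eta_k}+\gamma_k\big),\qquad \epsilon_k=\exp\Big(-\frac{rT_k\,k^{-2a/(rT_k)}}{30\,n\,\kappa(H_*)}\Big). \tag{6}$$

(b) *If (G) fails and Assumption 3.2 holds, then $\mathbb P(\mathcal Q)=0$.*

Condition (G) holds if, for some $\epsilon>0$ and all large $k$,

$$rT_k\ge(2+\epsilon)\frac{\log k}{\log\log k}.$$

It fails if $rT_k\le2\log k/\log\log k$ for all large $k$, because the terms with $C=1$ are then eventually at least $1/k$. Every schedule satisfying (1) satisfies (G), so part (a) contains Theorem 3.2 of Anonymous (2026).

**Theorem 3.2 (Arbitrary sketches).** *Let Assumption 3.1 hold.*

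(a) *If $\sum_k\mathrm e^{-a\Psi(T_k)}<\infty$ for some $a\in(0,1)$, then $\mathbb P(\mathcal C\setminus\mathcal Q)=0$.*

(b) *If $\sum_k\mathrm e^{-a\Psi(T_k)}=\infty$ for some $a>1$ and Assumption 3.2 holds, then $\mathbb P(\mathcal Q)=0$.*

*Proof sketch for both theorems.* Proposition 3.1 and the Borel–Cantelli lemma show that the inner error operators tend to zero. The outer step then agrees asymptotically with the Newton step.

Conversely, superlinear convergence forces the anchor to align with its target. It also makes the warm start point along the *previous* target, while $S_k$ randomizes the new one. Below the threshold, infinitely many inner loops stall before removing this discrepancy. Appendices B and C give the proofs. □

**Evaluating the threshold.** Theorem 3.2 places the threshold at $\Psi(T_k)\sim\log k$.

- For independent uniform signs, a row is orthogonal to a fixed $v\ne0$ with probability at most $1/2$. Equality holds for $v=(1,1,0,\dots,0)$, so $\phi(0)=2^{-r}$.
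- For a uniformly chosen set of $r$ coordinates, $\phi(0)=1-r/n$.

Lemma 3.1(a) now gives the corresponding entries of Table 1. By Lemma 3.1(b), every law has $\Psi(T)\le\frac r2T\log T+O(T)$. Hence no law attains superlinear convergence with $rT_k\le(2-\epsilon)\log k/\log\log k$.

Choosing $T_k$ adaptively, for example by a residual test, cannot lower the peak cost either.

**Theorem 3.3 (Adaptive stopping).** *Let Assumptions 3.1 and 3.2 hold, with Gaussian sketches. Let $T_k\ge1$ be any measurable function of the past and of the entire sequence $(R_{k,t})_{t\ge0}$. Almost surely on $\mathcal Q$,*

$$rT_k>2\log k/\log\log k\quad\text{for infinitely many }k.$$

### 3.3 Non-isolated minimizers

Call a local minimizer $\bar x$ a *PL minimizer of rank $\rho$* if $\operatorname{rank}\nabla^2f(\bar x)=\rho$ and, near $\bar x$, the Hessian is Lipschitz and $f(x)-f(\bar x)\le C\|\nabla f(x)\|^2$ for some $C$. The inner loop does not contract errors in the kernel of the Hessian, so we replace (4) by $y_{k,0}=0$.

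**Theorem 3.4.** *Run ARS-2RN with Gaussian sketches, $y_{k,0}=0$, and $T_k$ bounded by a polynomial in $k$. Almost surely, if the run is infinite and converges to a PL minimizer of rank $\rho\ge\max\{r,s\}+2$, then*

$$\gamma_{k+1}/\gamma_k\to0\quad\Longleftrightarrow\quad\text{(G) holds}.$$

*Sufficiency of (G) requires only $\rho\ge r$.*

Here $\gamma_k$ is comparable to the distance from $x_k$ to the set of minimizers, so the same equivalence holds for that distance. In contrast to the low-rank result of Fuji et al. (2025), the rank may be arbitrarily large relative to $s$.

## 4 Conclusion

The inner budget at which ARS-RN becomes almost surely superlinear is determined by the sketch distribution alone. Gaussian sketches attain the smallest possible threshold, $2\log k/\log\log k$ HVPs per iteration.

These results are asymptotic. As (6) indicates, the dimension and the conditioning still affect when fast contraction begins. The converse results concern Kaczmarz anchors with independent sketches, and do not cover conjugate gradients or methods that store curvature information.

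## A Properties of Random Sketches

**Proof of Lemma 3.1.** (a) Let $(x_j,v_j)\to(x,v)$ and $x'>x$. For large $j$, the event $\|\Pi_{\mathcal L}v_j\|^2\le x_j$ implies $\|\Pi_{\mathcal L}v\|^2\le x'$. Letting $x'\downarrow x$ shows that the probability defining $\phi$ is upper semicontinuous in $(x,v)$. Both claims follow from compactness of the sphere and monotonicity in $x$.

(b) For uniform $v$ and a fixed $r$-dimensional subspace, $\|\Pi_{\mathcal L}v\|^2$ has the $\mathrm{Beta}(r/2,(n-r)/2)$ law. Its distribution function is at least $cx^{r/2}$ on $[0,1]$, and a smaller subspace only increases the probability. Averaging over $v$ gives the lower bound.

For Gaussian sketches, this Beta law holds for each fixed unit $v$. Dasgupta & Gupta (2003, Lemma 2.2) bound its distribution function at $br/n$ by $\exp(\frac r2(1-b+\log b))\le(\mathrm eb)^{r/2}$ for $b<1$. The bound $(\mathrm eb)^{r/2}$ is trivial for $b\ge1$.

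(c) If $\phi(0)>0$, apply (a). Otherwise $\log\phi(x)\to-\infty$, and it suffices to prove $\phi(bx)\le N\phi(x)$ for $b>1$ and $bx\le1/4$, with $N=N(b,n)$.

Given a unit $v$, take a $\sqrt x/2$-net of $N$ points in the ball of radius $\sqrt{bx}$ about $v$. Every net point has norm at least $1/2$. If $\|\Pi_{\mathcal L}v\|^2\le bx$, some net point $w$ lies within $\sqrt x/2$ of $v-\Pi_{\mathcal L}v$. Then $\|\Pi_{\mathcal L}w\|^2\le x\|w\|^2$, and a union bound finishes the proof. □

**Proof of Proposition 3.1.** Let $z_0=z$ and $z_{t+1}=(I-\Pi^H_{\mathcal L_t})z_t$. Define

$$X_t=\frac{\|\Pi^H_{\mathcal L_t}z_t\|_H^2}{\|z_t\|_H^2},\qquad v_t=\frac{Hz_t}{\|Hz_t\|}.$$

If $z_t=0$, use a fixed nonzero vector in these two definitions. Then $\|z_{t+1}\|_H^2=(1-X_t)\|z_t\|_H^2$. Since $\|\Pi^H_{\mathcal L}z\|_H=\max\{w^\top Hz:w\in\mathcal L,\ \|w\|_H\le1\}$,

$$\kappa^{-1}\|\Pi_{\mathcal L_t}v_t\|^2\le X_t\le\kappa\|\Pi_{\mathcal L_t}v_t\|^2. \tag{7}$$

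Thus $\mathbb P(X_t\le x\mid\text{past})\le\phi(\kappa x)$. The event in the proposition implies $\sum_{t<T}X_t\le D:=2\log(1/\epsilon)$.

For Gaussian sketches we apply, conditionally, the tensorization argument of Rudelson & Vershynin (2008). For $\theta>0$, Lemma 3.1(b) and $\Gamma(1+r/2)\le\sqrt{r!}\le r^{r/2}$ give

$$\mathbb E[\mathrm e^{-\theta X_t}\mid\text{past}]\le\int_0^\infty \mathrm e^{-x}\phi(\kappa x/\theta)\,dx\le(\mathrm en\kappa/\theta)^{r/2}.$$

The probability is therefore at most $\mathrm e^{\theta D}(\mathrm en\kappa/\theta)^{rT/2}$. Taking $\theta=rT/(2D)$ proves (5).

For a general law, fix $\theta\in(0,1)$. If $\sum_tX_t\le D$, at most $\lfloor\theta T\rfloor$ terms exceed $D/(\theta T)$. A union bound over their positions bounds the probability by

$$(\mathrm e/\theta)^{\theta T}\,\phi\big(\kappa D/(\theta T)\big)^{(1-\theta)T}.$$

By Lemma 3.1(c), its logarithm is $\theta T\log(\mathrm e/\theta)-(1-\theta+o(1))\Psi(T)$. Since $\phi(0)<1$, we have $\liminf\Psi(T)/T>0$. A sufficiently small $\theta$ gives the claim. □

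## B Proof of Sufficiency

Fix a ball $U$ about $x_*$ on which $\mu I\preceq\nabla^2f\preceq LI$. As $4\mathrm e^2<30$, we can arrange that $\kappa:=L/\mu$ satisfies $4\mathrm e^2\kappa\le30\kappa(H_*)$.

**The outer step.** For $x_k\in U$, equation (3) gives

$$-g_k^\top d_k=\|d_k\|_{H_k}^2+\eta_k\|u_k\|^2\ge\mu\|d_k\|^2. \tag{8}$$

Hence $\|d_k\|\le\gamma_k/\mu$ and $\eta_k\|u_k\|^2\le\gamma_k^2/\mu$. The latter bound verifies Condition 2.1 for ARS-3RN. For ARS-2RN, $\eta_k=c_2\gamma_k^\delta$ in $U$.

On $\mathcal C$, Taylor's theorem gives $f(x_k+d_k)-f(x_k)\le\frac12g_k^\top d_k+o(\|d_k\|^2)$. By (8), $\alpha_k=1$ for all large $k$.

By (3), $u_k$ minimizes $\|P_k^\top u+\gamma_ky_{k,*}\|_{H_k}^2+\eta_k\|u\|^2$. Comparison with $u=-\gamma_k\|y_k\|e_1$ yields

$$\|d_k+\gamma_ky_{k,*}\|_{H_k}^2\le\gamma_k^2\big(\|y_k-y_{k,*}\|_{H_k}^2+\eta_k\|y_k\|^2\big). \tag{9}$$

The error of the exact Newton step,

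$$\nu_k:=x_k-\gamma_ky_{k,*}-x_*,$$

is $o(\gamma_k)$, and is $O(\gamma_k^2)$ for a Lipschitz Hessian. Also $\gamma_k=\Theta(\|x_k-x_*\|)$.

**Proof of Theorems 3.1(a) and 3.2(a).** For $x_k\in U$, let $A_k$ be the product of the $T_k$ inner factors, so that $y_k-y_{k,*}=A_k(y_{k,0}-y_{k,*})$. Either summability hypothesis forces $T_k\to\infty$.

Apply Proposition 3.1 to each coordinate vector $z$, conditionally on the start of iteration $k$. For each $\epsilon\in(0,1)$, the events

$$\{x_k\in U,\ \|A_kz\|_{H_k}\ge\epsilon\|z\|_{H_k}\}$$

have summable probabilities. Thus $\|A_k\|\to0$ almost surely on $\mathcal C$.

By (4), $\|y_{k+1,0}\|\le(1+\kappa)\|y_k\|+1/\mu$. Therefore

$$\|y_{k+1}-y_{k+1,*}\|\le C\|A_{k+1}\|\,\big(1+\|y_k-y_{k,*}\|\big).$$

The coefficient is eventually below $1/2$. The anchor errors are thus bounded, and hence are $O(\|A_k\|)$. Now (9) gives

$$\|x_{k+1}-x_*\|\le\|\nu_k\|+O\big(\gamma_k(\|A_k\|+\sqrt{\eta_k})\big)=o(\gamma_k).$$

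For (6), apply (5) with $\epsilon=\epsilon_k$. The resulting bound is at most $k^{-a}$, so $\|A_k\|=O(\epsilon_k)$ almost surely on $\mathcal C$. □

## C Proof of Necessity

Assumptions 3.1 and 3.2 hold throughout this appendix. The symbols $\langle\cdot,\cdot\rangle$ and $\perp$ refer to the $H_*$ inner product, and $\Pi^*=\Pi^{H_*}$. If $x_k\notin U$ or the run has stopped, auxiliary vectors for iteration $k$ are set to zero, and its stall event is declared to occur.

### C.1 Weighted subsequences

Fix deterministic weights $p_k\in(0,1]$ with $\sum_kp_k=\infty$. Call $K\subseteq\mathbb N$ *heavy* if $\sum_{k\in K}p_k=\infty$. For unit weights, heavy means infinite.

**Lemma C.1.** *Let $(\mathcal G_k)$ be a filtration, and let $\theta_k$ be $\mathcal G_k$-measurable random vectors.*

(a) *A sequence bounded along a heavy set converges along a heavy subset.*

(b) *Let $\xi_k$ be $\mathcal G_{k+1}$-measurable and independent of $\mathcal G_k$, with a fixed law on a separable metric space. Almost surely, whenever $\theta_k\to\theta$ along a heavy set and $\xi$ belongs to the support, $(\theta_k,\xi_k)\to(\theta,\xi)$ along some heavy set.*

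(c) *Let $E_k\in\mathcal G_{k+1}$ satisfy $\mathbb P(E_k\mid\mathcal G_k)\ge p_k$. Almost surely, whenever $\theta_k\to\theta$ along a heavy set, it also does so along an infinite set of indices at which $E_k$ occurs.*

*The exceptional null sets do not depend on $\theta$ or $\xi$.*

*Proof.* If every neighborhood of a point is visited on a heavy set, the sequence converges to that point along a heavy set. To see this, choose successive finite sets of indices, each of weight at least one, from shrinking neighborhoods. In (a), such a point exists by a finite covering argument.

For (b) and (c), we use the conditional Borel–Cantelli lemma (Freedman, 1973). It states that if $Z_k\in[0,1]$ is $\mathcal G_{k+1}$-measurable, then almost surely $\sum Z_k$ and $\sum\mathbb E[Z_k\mid\mathcal G_k]$ diverge together. Apply it to

$$p_k\mathbf 1\{\theta_k\in V,\ \xi_k\in W\}\quad\text{and}\quad\mathbf 1\{\theta_k\in V\}\mathbf 1_{E_k},$$

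where $V$ and $W$ range over countable bases of open sets. □

In each application, $\mathcal G_k$ is the information available just before the relevant sketches are drawn.

### C.2 Consequences of superlinear convergence

The next two lemmas also hold for the adaptive rules of Theorem 3.3. On $\mathcal C$, all limit points of $y_{k,*}$ lie on the ellipsoid $\Sigma=\{y:\|H_*y\|=1\}$.

**Lemma C.2.** *Almost surely on $\mathcal Q$, the angle between the line spanned by the first row of $P_k$ and the line $\mathbb Ry_{k,*}$ tends to zero. Moreover,*

$$d_k/\gamma_k=-y_{k,*}+o(1),\qquad y_{k+1,0}=(2+o(1))y_k-y_{k,*}+o(1). \tag{10}$$

*Proof.* On $\mathcal Q$, $d_k=-(x_k-x_*)+o(\gamma_k)$. This gives the first relation, and (4) gives the second. In particular, the distance from $y_{k,*}$ to $\operatorname{range}(P_k^\top)$ tends to zero.

Suppose that the first row and $y_{k,*}$ converge along a subsequence to independent vectors $\hat y$ and $y$. Since $n\ge s+2$, there is a matrix $S$ whose rows, together with $\hat y$ and $y$, are independent. Lemma C.1(b) with unit weights gives a subsequence with the same limits and $S_k\to S$. Along it the distance has a positive limit, a contradiction. □

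**Lemma C.3.** *Let $\theta_k$ be determined before $S_k$ is drawn. The following holds almost surely on $\mathcal Q$. Suppose that $(y_{k,*},\theta_k)\to(y,\theta)$ along a heavy set. Let $\mathcal B$ be a finite union of affine subspaces, none of which contains $Y:=y^\perp$. Then, for some $y'\in\Sigma\setminus\mathcal B$,*

$$(y_{k,*},\theta_k,y_{k+1,*})\to(y,\theta,y')\quad\text{along a heavy set.}$$

*Proof.* Let $\mathcal P_k=\operatorname{range}(P_k^\top)$. Let $w_k$ be the component of $\gamma_ky_{k,*}$ that is $H_k$-orthogonal to the first row of $P_k$. For large $k$, equation (3) gives the identity

$$x_{k+1}-x_*=\nu_k+(I-\Pi^{H_k}_{\mathcal P_k})w_k-\eta_kP_k^\top(P_kH_kP_k^\top)^{-1}u_k. \tag{11}$$

Put $\ell_k=c_2\gamma_k^{1+\delta}\|y_{k,*}\|$ for ARS-2RN and $\ell_k=\frac12\sigma_k\gamma_k^2\|y_{k,*}\|^2$ for ARS-3RN. In both cases $\|\nu_k\|\le C\ell_k$. The triple $(\nu_k,w_k,\ell_k)$ is determined before $S_k$. With $m_k=\|w_k\|+\ell_k$, pass to a heavy subset on which

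$$(\nu_k,w_k,\ell_k)/m_k\to(\nu,w,\ell).$$

Then $w\in Y$ by Lemma C.2. Also $\|w\|+\ell=1$ and $\|\nu\|\le C\ell$.

Changing the signs of the first row of $P_k$ and the first entry of $u_k$ preserves (3) and (11). We may therefore assume that this row tends to $\hat y=y/\|y\|$.

Take any $S$ for which the matrix $P$ with rows $\hat y^\top,S$ has full row rank. By Lemma C.1(b), there is a heavy set with all the preceding limits and $S_k\to S$. Along it, $P_k^\top u_k=d_k$ and (10) imply $u_k/\gamma_k\to-\|y\|e_1$. Hence $\eta_ku_k/\ell_k\to-e_1$. By (11),

$$\frac{x_{k+1}-x_*}{m_k}\to\Phi(S):=\nu+(I-\Pi^*_{\mathcal P})w+\ell\zeta,$$

where $\mathcal P=\operatorname{range}(P^\top)$ and $\zeta$ is the unique vector in $\mathcal P$ with $PH_*\zeta=e_1$. If $\Phi(S)\ne0$, then $y_{k+1,*}\to\Phi(S)/\|H_*\Phi(S)\|$.

We claim that the closure of these attainable limits contains a nonempty relatively open part of $\Sigma\cap Y$. Let $a\in Y$ with $\langle a,a\rangle=1$, and note that $\dim(Y\cap a^\perp)=n-2\ge s$.

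- *Case $\ell>0$.* Take $\hat y-\epsilon a$ as the first row of $S$, and independent vectors in $Y\cap a^\perp$ as the others. Then $\zeta=\hat y/\langle\hat y,\hat y\rangle+a/\epsilon$. Thus $\epsilon\Phi(S)\to\ell a$ as $\epsilon\downarrow0$.
- *Case $\ell=0$.* Here $\nu=0$ and $w\ne0$. If $\langle a,w\rangle>0$, let the rows of $S$ span an $s$-dimensional subspace of $Y\cap a^\perp$ containing $w-\langle a,w\rangle a$. Then $\Phi(S)=\langle a,w\rangle a$.

This proves the claim. Since $\dim Y\ge2$, each proper affine subspace of $Y$ meets the ellipsoid $\Sigma\cap Y$ in a nowhere dense set. As $\mathcal B$ is closed, some attainable limit lies outside $\mathcal B$. □

### C.3 Proof of Theorems 3.1(b) and 3.2(b)

Write $j=k+1$ and $z_{j,t}=y_{j,t}-y_{j,*}$. Let $\mathcal L_{j,t}=\operatorname{range}(R_{j,t}^\top)$.

**Step 1: stall events.** We construct events $E_k$ concerning the first $T_j-1$ inner steps of iteration $j$. Their conditional probabilities will be at least $p_k$, where $\sum_kp_k=\infty$.

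*General law.* For each $b\in(0,1]$, the series $\sum_j\phi(b/T_j)^{T_j}$ diverges. If $T_j\to\infty$, this follows from the hypothesis and Lemma 3.1(c). Otherwise, one positive term occurs infinitely often. Taking $b_j=1/i$ on the $i$th of a sequence of sufficiently long blocks, we obtain $b_j\to0$ with

$$p_k:=\phi(b_j/T_j)^{T_j},\qquad\sum_kp_k=\infty.$$

Let $v_j$ attain the supremum in $\phi(b_j/T_j)$. Let $E_k$ be the event that $\|\Pi_{\mathcal L_{j,t}}v_j\|^2\le b_j/T_j$ for all $t<T_j-1$.

The increment $z_{j,t+1}-z_{j,t}$ lies in $\mathcal L_{j,t}$. By Pythagoras, the squared $H_j$-norms of the increments sum to at most $\|z_{j,0}\|_{H_j}^2$. On $E_k$, Cauchy–Schwarz therefore gives

$$|v_j^\top(z_{j,T_j-1}-z_{j,0})|\le\sqrt{b_j/\mu}\,\|z_{j,0}\|_{H_j}. \tag{12}$$

*Gaussian law.* By (7) and the Beta law, $\mathbb P(X_t\le x\mid\text{past})\ge(cx)^{r/2}$ on $[0,1]$, for a constant $c\in(0,1]$. Choose $C$ for which the series in (G) diverges. Put

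$$b=C/c,\qquad\chi_j=\min\{1/2,\,b/T_j\},\qquad p_k=(c\chi_j)^{rT_j/2}.$$

If $T_j\le2b$ infinitely often, infinitely many $p_k$ are bounded away from zero. Otherwise, $p_k=(C/T_j)^{rT_j/2}$ eventually. In both cases $\sum_kp_k=\infty$.

Let $E_k$ be the event that $X_t\le\chi_j$ for all $t<T_j-1$ in iteration $j$. Since $1-x\ge\mathrm e^{-2x}$ on $[0,1/2]$, this event implies

$$\|z_{j,T_j-1}\|_{H_j}\ge\mathrm e^{-b}\|z_{j,0}\|_{H_j}. \tag{13}$$

In this case let $v_j$ be a fixed unit vector.

We now fix an outcome in $\mathcal Q$ outside the null sets of the lemmas and derive a contradiction.

**Step 2: an accurate anchor.** Along a heavy set, $y_{k,*}\to y\in\Sigma$. Since $\phi(0)<1$, some $\mathcal L$ in the support of the sketch law has $\Pi^*_{\mathcal L}y\ne0$. By Lemma C.1(b), we may also require $\mathcal L_{k,T_k-1}\to\mathcal L$.

By Lemma C.2, $y_k=\lambda_ky_{k,*}+o(|\lambda_k|)$ for some scalars $\lambda_k$. The last inner step makes $y_k-y_{k,*}$ $H_k$-orthogonal to $\mathcal L_{k,T_k-1}$. Projecting onto this subspace gives $|\lambda_k-1|=o(|\lambda_k|)$. Thus $y_k\to y$ along this heavy set. Passing to a heavy subset, we also have $v_j\to v$.

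**Step 3: an inaccurate warm start.** Let $Y=y^\perp$. Again because $\phi(0)<1$, the support contains a subspace $\mathcal L_0$ that is not orthogonal to $Y$. Define

$$\mathcal B=\{w:v^\top(w-y)=0\}\ \cup\ \mathcal L_0\ \cup\ \mathcal L_0^\perp\ \cup\ (y+\mathcal L_0).$$

None of these four sets contains $Y$. For the first, containment would force $v=0$. For the second and fourth, $\dim\mathcal L_0\le n-2$. The third is excluded by the choice of $\mathcal L_0$.

Apply Lemma C.3 with $\theta_k=(y_k,v_j)$, and then (10). Along a heavy set,

$$(y_{j,0},y_{j,*},v_j)\to(y,y',v),\qquad y'\notin\mathcal B.$$

**Step 4: the error survives.** By Lemma C.1(c), these limits also hold along an infinite set on which $E_k$ occurs. There $z_{j,0}\to y-y'$, and $v^\top(y-y')\ne0$. The vectors $z_{j,T_j-1}$ are bounded. By (12) or (13), a subsequence converges to some $z\ne0$.

Apply Lemma C.1(b), with unit weights, to the last inner sketch of iteration $j$. For every $\mathcal L$ in the support, some subsequence satisfies

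$$y_{j,*}\to y',\qquad y_j\to y'+(I-\Pi^*_{\mathcal L})z.$$

Lemma C.2 then forces

$$(I-\Pi^*_{\mathcal L})z\in\mathbb Ry'\quad\text{for every }\mathcal L\text{ in the support.} \tag{14}$$

Suppose that $T_j\ge2$ infinitely often along the subsequence defining $z$. A limit point $\mathcal L'$ of $\mathcal L_{j,T_j-2}$ belongs to the support and satisfies $z\perp\mathcal L'$. By (14), $z$ is a nonzero multiple of $y'$. Applying (14) to $\mathcal L_0$ shows that $y'$ is an eigenvector of $\Pi^*_{\mathcal L_0}$. Hence $y'\in\mathcal L_0\cup\mathcal L_0^\perp$, a contradiction.

Otherwise $z=y-y'$. By (14), $(I-\Pi^*_{\mathcal L_0})z\in\mathbb Ry'\cap\mathcal L_0^\perp=\{0\}$. This gives $y'\in y+\mathcal L_0$, again a contradiction. □

### C.4 Proof of Theorem 3.3

We use an elementary fact.

**(F)** *In an inner product space of dimension greater than $r$, let $z,y'\ne0$. Then there is an $r$-dimensional subspace $\mathcal L$ such that the component of $z$ orthogonal to $\mathcal L$ is not in $\mathbb Ry'$.*

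To prove it, choose a unit $a\notin\mathbb Ry'$ with $\langle a,z\rangle\ne0$. Then take $\mathcal L\subseteq a^\perp$ containing $z-\langle a,z\rangle a$.

**A confinement event.** Let $j=k+1$ be large, and put $\bar T_j=\lfloor2\log j/(r\log\log j)\rfloor$ and $p_k=1/j$. Continue recursion (2) for all $t$, and write $\tilde z_t=H_j^{1/2}z_{j,t}$. Each step subtracts the Euclidean projection of $\tilde z_t$ onto $H_j^{1/2}\mathcal L_{j,t}$. This projection equals $X_t\tilde z_t+w_t$ with $w_t^\top\tilde z_t=0$.

The density of $\mathcal N(0,H_j)$ is at least $\kappa^{-n/2}$ times that of $\mathcal N(0,\mu I)$. The law of $H_j^{1/2}\mathcal L_{j,t}$ therefore dominates a constant multiple of the uniform law. The uniform law is invariant under the orthogonal map that fixes $\tilde z_t$ and negates its complement. This map preserves $X_t$ and reverses $w_t$. Consequently, for some $c>0$ and all $x\in[0,1]$,

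$$\mathbb P\big(X_t\le x,\ w_t^\top(\tilde z_t-\tilde z_1)\ge0\ \big|\ \text{past}\big)\ge(cx)^{r/2}.$$

Let $E_k$ require this event for $1\le t<\bar T_j$, with $x=1/(c\log j)$. Its conditional probability is at least $(\log j)^{-r\bar T_j/2}\ge p_k$. On $E_k$, expanding the square and using $\|\tilde z_t\|\le\|\tilde z_1\|$ gives

$$\|\tilde z_{t+1}-\tilde z_1\|^2\le\|\tilde z_t-\tilde z_1\|^2+5x\|\tilde z_1\|^2.$$

Since $x\bar T_j\to0$, the event $E_k$ implies

$$\max_{1\le t\le\bar T_j}\|y_{j,t}-y_{j,1}\|=o(N_j),\qquad N_j:=1+\|y_{j,0}\|. \tag{15}$$

**Conclusion.** Work on $\mathcal Q$. Lemma C.3 with $\mathcal B=\mathbb Ry$ gives a heavy set on which $(y_{k,*},y_{j,*})\to(y,y')$, with $y$ and $y'$ independent. By Lemma C.2, along a heavy subset,

$$(y_{j,0},y_{j,*})/N_j\to(ay,by'),\qquad(a,b)\ne(0,0).$$

Apply (F) to $z=ay-by'\ne0$, and Lemma C.1(b) to the first inner sketch of iteration $j$. This gives a heavy set on which $y_{j,*}\to y'$ and $y_{j,1}/N_j\to\bar y\notin\mathbb Ry'$. By Lemma C.1(c), these limits persist along an infinite set on which $E_k$ occurs.

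If $T_j\le\bar T_j$ for all large $j$, then (15) gives $y_j/N_j\to\bar y$ along that set. This contradicts Lemma C.2. □

## D Proof of Theorem 3.4

We use the following result of Rebjock & Boumal (2024). Near a local minimizer of a $C^2$ function satisfying the PL inequality, the minimizers form a $C^1$ manifold $\mathcal M$. Along $\mathcal M$, the kernel of the Hessian is the tangent space. Moreover, $\operatorname{dist}(x,\mathcal M)=O(\|\nabla f(x)\|)$.

On a small neighborhood $U$, the Hessians along $\mathcal M$ thus have constant rank $\rho$, with nonzero eigenvalues in some interval $[\mu,L]$, $\mu>0$. Countably many such neighborhoods cover all PL minimizers. We fix one and consider runs converging to a point of $\mathcal M\cap U$. Let $f_*$ be the value of $f$ on $\mathcal M$.

Let $\bar x$ be a measurably chosen nearest point of $\mathcal M$ to $x_k$. Write $h=x_k-\bar x$, $\bar H=\nabla^2f(\bar x)$, $\gamma=\gamma_k$ and $B=\gamma^{-\delta/10}$. Taylor's theorem gives

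$$H_k=\bar H+O(\gamma),\qquad g_k=\bar Hh+O(\gamma^2),\qquad f(x_k)-f_*=\tfrac12\|h\|_{\bar H}^2+O(\gamma^3)=\Theta(\gamma^2),$$

$$q_k(d)=\tfrac12\|h+d\|_{\bar H}^2-\tfrac12\|h\|_{\bar H}^2+O(\gamma^3+\gamma\|d\|^2). \tag{16}$$

**Step 1: the outer step.** Suppose that $\|P_k\|\le B$. The negative-curvature term in $\eta_k$ is $O(\gamma B^2)=o(\gamma^\delta)$, so $\eta_k=\Theta(\gamma^\delta)$. The vector $u_k$ minimizes $q_k(P_k^\top u)+\frac12\eta_k\|u\|^2$. Comparison with $u=0$ and (16) give $\eta_k\|u_k\|^2=O(\gamma^2)$. Since $\delta\le1/2$,

$$\|d_k\|=O(B\gamma^{1-\delta/2})=O(\gamma^{7/10}),\qquad f(x_k+d_k)=f(x_k)+q_k(d_k)+o(\gamma^2). \tag{17}$$

Equation (3) implies $g_k^\top d_k\ge2q_k(d_k)$. Hence, for any fixed $c>0$ and small $\gamma$, the unit step is accepted whenever $q_k(d_k)\le-c\gamma^2$.

**Step 2: a preliminary linear rate.** For a large constant $K$, the event $\{\|S_k\|\le K,\ \|S_kg_k\|\ge\gamma/K\}$ has conditional probability at least $1/2$. On it, comparison with $u=(0,-\tau S_kg_k)$, for a small fixed $\tau>0$, gives $q_k(d_k)\le-c\gamma^2$. By Step 1, $f-f_*$ then decreases by a fixed factor.

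The objective never increases. By the martingale strong law, these events have positive lower density. Thus $\gamma_k$ decays at least geometrically, and $B$ eventually exceeds every polynomial in $k$.

**Step 3: the inner loop.** Let $V$ be an orthonormal basis matrix for $\operatorname{range}(\bar H)$. For an inner sketch $R$, the matrix $RV$ is an $r\times\rho$ Gaussian matrix with $r\le\rho$. We have $\mathbb P(\sigma_{\min}(RV)\le x)=O(x)$, because this event puts some row within $\sqrt r\,x$ of the span of the others.

Put $\bar G=R^\top(R\bar HR^\top)^{-1}R$, so that $\|\bar G\|\le\|R\|^2/(\mu\,\sigma_{\min}(RV)^2)$. Since $T_k$ is polynomially bounded, the Borel–Cantelli lemma bounds $\|P_k\|$ and all the norms $\|\bar G\|$ of iteration $k$ by a polynomial in $k$. By Step 2, these quantities and $T_k$ are eventually at most $B$.

Let $z_t=y_{k,t}-h/\gamma$. Replacing $\bar H$ by $H_k$ changes $\bar G$ by $O(B^2\gamma)$. Hence (2) becomes

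$$z_{t+1}=(I-\bar G\bar H)z_t+O\big(B^2\gamma(1+\|z_t\|)\big).$$

The map $I-\bar G\bar H$ does not increase $\|\cdot\|_{\bar H}$, and $\|\bar G\bar Hz\|\le\sqrt L\,B\|z\|_{\bar H}$. For small $\gamma$, induction on $t\le T_k$ gives

$$\|z_t\|_{\bar H}\le\|z_0\|_{\bar H}+1,\qquad\|z_t\|\le C(t+1)B.$$

Indeed, under these bounds each remainder is $O(B^4\gamma)$, and their sum is $O(B^5\gamma)=o(1)$.

Put $a_k=\bar H^{1/2}h/\gamma$, whose norm is $\Theta(1)$. Define

$$\bar z_0=-a_k,\qquad\bar z_{t+1}=(I-\Pi_{\bar H^{1/2}\mathcal L_{k,t}})\bar z_t.$$

Up to a change of variables, this is the Gaussian recursion of Proposition 3.1 in dimension $\rho$. The preceding bounds show that

$$\|y_k\|=O(B^2),\qquad\bar H^{1/2}y_k=a_k+\bar z_{T_k}+o(1). \tag{18}$$

**Step 4: sufficiency.** Under (G), inequality (5) and the Borel–Cantelli lemma give $\bar z_{T_k}\to0$. If $r=\rho$, this vector is zero.

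Compare $u_k$ with $u=-\gamma\|y_k\|e_1$. By (18), $\eta_k\|u\|^2=O(\gamma^{2+\delta}B^4)=o(\gamma^2)$ and $\|h+P_k^\top u\|_{\bar H}=o(\gamma)$. Thus (16) gives

$$q_k(d_k)\le-\tfrac12\|h\|_{\bar H}^2+o(\gamma^2).$$

By Step 1, the unit step is accepted and $f(x_{k+1})-f_*=o(\gamma_k^2)$. Therefore $\gamma_{k+1}=o(\gamma_k)$.

**Step 5: necessity.** Suppose that (G) fails, and let $H_\infty$ be the Hessian at the limit point. Define the Gaussian stall events of Section C.3 for the recursion $\bar z_t$. By Lemma C.1(c), they occur infinitely often. By (13), along a subsequence, $(a_k,\bar z_{T_k-1})\to(a,z)$ with nonzero $a,z\in\operatorname{range}(H_\infty)$.

Apply (F) in this range, and Lemma C.1(b) with unit weights to the last inner sketch matrix. This gives a subsequence on which $(a_k,\bar z_{T_k})\to(a,z')$ with $z'\notin\mathbb Ra$. Since $\rho\ge s+2$, there is an $S$ for which $a$, $z'$ and the columns of $H_\infty^{1/2}S^\top$ are independent. Lemma C.1(b) lets us also require $S_k\to S$.

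Along the resulting subsequence, (18) shows that $a_k$ stays a positive distance from $\operatorname{range}(\bar H^{1/2}P_k^\top)$. Hence $\|h+\alpha_kd_k\|_{\bar H}\ge c\gamma$ for some $c>0$. By (17),

$$g_{k+1}=\bar H(h+\alpha_kd_k)+O(\gamma^{7/5}).$$

It follows that $\limsup_k\gamma_{k+1}/\gamma_k\ge c\sqrt\mu>0$. □
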